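\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cond}{\operatorname{cond}}

\begin{document}
\title{Forcing terms of inexact Newton-like methods\\ and maximal regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\theta_*$ be the supremum of the forcing terms for which an inexact Newton-like method converges locally to a regular zero, for every choice of the residuals. The norm is arbitrary. We assume that the approximate derivative and the preconditioner are continuous at the zero, and that the iteration operator has spectral radius less than one. We prove that
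$\theta_*^{-1}\le M_p\le C_p\,\theta_*^{-3}\log(2/\theta_*)$,
where $M_p$ is the maximal $\ell^p$-regularity constant of that operator, $1<p<\infty$, and $C_p$ depends only on $p$. Thus uniform maximal regularity is necessary and sufficient for a family of such problems to have a common positive forcing term. In continuous time we prove that the generator of an exponentially stable $C_0$-semigroup has maximal regularity if and only if local uniqueness for its Cauchy problem survives every norm-continuous time-dependent perturbation that vanishes at the initial time.\\

\noindent
{\sc AMSC:} 65H10, 65J15, 49M15, 47D06.
\end{abstract}

\section{Introduction}\label{sec:int}
Let $X\neq\{0\}$ be a real Banach space, for instance $\mathbb{R}^n$ with any norm. Let $\Omega\subseteq X$ be open and $F:\Omega\to X$ continuously differentiable. An inexact Newton-like method for the equation $F(x)=0$ generates
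\begin{equation}\label{eq:method}
x_{k+1}=x_k+S_k,\qquad B(x_k)S_k=-F(x_k)+r_k,\qquad \|P(x_k)r_k\|\le\theta\|P(x_k)F(x_k)\|.
\end{equation}
Here $B(x)$ is an invertible substitute for $F'(x)$, $P(x)$ is an invertible preconditioner, and the forcing term $\theta$ prescribes how accurately the linear systems are solved. How large may $\theta$ be?

For $B=F'$ the answer is due to Dembo, Eisenstat and Steihaug \cite{DES}: every $\theta<1$ gives local convergence. For general $B$, Morini \cite{Mo}, Chen and Li \cite{CL} and Ferreira and Gon\c calves \cite{FG} gave sufficient conditions. The condition in \cite{FG}, valid in an arbitrary norm, amounts to
\begin{equation}\label{eq:old}
\omega_1\,\theta\cond(PF')+\omega_2<1,\qquad \|B^{-1}F'\|\le\omega_1,\qquad \|B^{-1}F'-I\|\le\omega_2 .
\end{equation}
Both \cite{Mo} and \cite{FG} observe that such a restriction may be too severe. The damped Jacobi iteration for the Poisson equation on $n$ points of an interval shows what is missing. In the Euclidean norm, \eqref{eq:old} requires $\theta=O(n^{-4})$, whereas every $\theta<1$ works. In the maximum norm, \eqref{eq:old} does not apply, and the true threshold has order $1/\log n$ (see Section~\ref{sec:max}).

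The purpose of this paper is to find a condition that is necessary as well as sufficient, uniformly over all norms and dimensions. We show that the threshold is determined, up to a universal power, by the discrete maximal regularity constant of the iteration operator. When that constant is too large, the method has cycles arbitrarily near the solution. The same construction gives a characterization of maximal regularity in continuous time by uniqueness alone.

Maximal regularity comes from the theory of parabolic equations (see \cite{Bl}, \cite{dS}, \cite{KL} and \cite{We}). Its sufficiency follows from the standard small-gain argument, which is used for nonautonomous equations in \cite{PS}. Our contribution is the converse. The difficulty is that maximal regularity compares \emph{sums} over the iterations, while \eqref{eq:method} constrains \emph{each} iteration. In complex Euclidean space this makes no difference, since a pure oscillation has constant norm; this is the theory of the complex stability radius \cite{HP}. For real feedback systems the gap is the subject of a question of Megretski \cite{Me}, whose matrix form has a negative answer \cite{Ru}, and a related stability test has been proved exact after enlarging the space \cite{KS}. For semigroups, the closest converse results we know deduce analyticity from stability under constant perturbations of rank one \cite{AB}, \cite{DS}. Analyticity is weaker than maximal regularity \cite{KL}.

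The idea of the proof is to couple two motions. If maximal regularity fails, a very small residual produces a fast oscillation that is large on average, though it may vanish at some steps. When it is large, it permits a residual that feeds a slow component of the error. The slow component never vanishes, and so it permits the very small residual at every step.

Section~\ref{sec:aux} contains notation and two facts about convolutions. The main theorem is stated in Section~\ref{sec:main}. Sections~\ref{sec:op} and~\ref{sec:rel} derive estimates from the absence of cycles, and Section~\ref{sec:proof} completes the proof. Section~\ref{sec:cont} treats continuous time, Section~\ref{sec:special} gives special cases, and Section~\ref{sec:final} lists what remains open.

\subsection{Notations and auxiliary results}\label{sec:aux}
The letter $C$ denotes absolute constants, and $C_p$, $C_A$ denote constants that depend only on the subscript. Their values may change from line to line. We write $\cond(Q)=\|Q\|\|Q^{-1}\|$. For $v$ in the complexification of $X$ we put
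$$
v_\phi=\re(e^{i\phi}v),\qquad \|v\|=\max_\phi\|v_\phi\|.
$$
Real operators keep their norms on the complexification. Sequences are indexed by $\mathbb{Z}$, their $\ell^p$ norm is $\|\cdot\|_p$, and $\av$ is the mean of a periodic sequence over a period.

In this subsection $(g_k)$ is a nonzero summable sequence of operators on $X$ with $g_k=0$ for $k\le0$. Let $(\G u)_k=\sum_jg_{k-j}u_j$, let $M_p$ be the norm of $\G$ on $\ell^p(\mathbb{Z};X)$, and define
$$
H=\sup_{1\le m\le N}\ \sum_{k\ge N}\|g_{k+m}-g_k\|.
$$
The first result is a periodic, vector-valued form of a theorem of Journ\'e \cite{Jo}.

\begin{proposition}\label{pr:test}
Let $N_0\ge0$ be an integer. Suppose that $H\le K$, that $\sum_{k>N_0}\|g_k\|\le K$, and that $\av\|\G u\|\le K\|u\|_\infty$ for every $u$ of period at most $2N_0$. Then $M_p\le C_pK$ for $1<p<\infty$.
\end{proposition}
\begin{proof}
The case $N_0=0$ is trivial, so let $N_0\ge1$. For finitely supported $u$ in $X$ and $v$ in $X^*$, write $\langle v,u\rangle=\sum_k\langle v_k,u_k\rangle$. We claim that
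\begin{equation}\label{eq:atom}
|\langle v,\G u\rangle|\le 33KN\|u\|_\infty\|v\|_\infty
\end{equation}
whenever one of $u,v$ has sum zero and is supported in an interval of length $N$. We may assume that the interval is $[0,N)$ and that $\|u\|_\infty,\|v\|_\infty\le1$.

Let $u$ be supported in $[0,N)$ with $N\le N_0$, and let $\tilde u$ be its extension of period $2N$. For $0\le k<2N$ we have $(\G\tilde u)_k=\sum_{m\ge0}(\G u)_{k+2Nm}$. Hence
$$
\|\G u\|_1\le 2KN+2\sum_{k\ge2N}\|(\G u)_k\|.
$$
If $u$ has sum zero, then $(\G u)_k=\sum_j(g_{k-j}-g_k)u_j$, so the last sum is at most $HN$. If $N=N_0$, it is at most $N\sum_{k>N_0}\|g_k\|$, whatever the sum of $u$. In both cases $\|\G u\|_1\le4KN$. An interval of length $N>N_0$ is covered by at most $2N/N_0$ intervals of length $N_0$. Therefore $\|\G u\|_1\le8KN$ for every $N$ when $u$ has sum zero.

Now let $v$ be supported in $[0,N)$ with sum zero. The terms $u_j$ with $j\ge N$ do not contribute. For $j<-N$ we may replace $g_{k-j}$ by $g_{k-j}-g_{-j}$, so these terms contribute at most $HN$. From the restriction of $u$ to $[-N,N)$ subtract its translate to $[N,3N)$. This does not change the pairing, and gives a sequence with sum zero on an interval of length $4N$. Its contribution is at most $32KN$, which proves \eqref{eq:atom}.

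Let $u,v$ be finitely supported with $\|u\|_p=\|v\|_{q}=1$, where $1/p+1/q=1$. For $m\in\mathbb{Z}$ consider the maximal dyadic intervals on which the mean of $\|u_k\|$ exceeds $2^{m/p}$. Let $E_m$ be their union, and obtain $u^m$ by replacing $u$ by its mean on each of them. Then $\|u^m\|_\infty\le2^{1+m/p}$. The difference $u^{m+1}-u^m$ vanishes off $E_m$ and has sum zero on each of these intervals. Define $E_m'$ and $v^m$ likewise, with $2^{m/q}$. By \eqref{eq:atom},
\begin{align*}
|\langle v^{m+1},\G u^{m+1}\rangle-\langle v^m,\G u^m\rangle|
&\le|\langle v^{m+1},\G(u^{m+1}-u^m)\rangle|+|\langle v^{m+1}-v^m,\G u^m\rangle|\\
&\le CK2^m(|E_m|+|E_m'|).
\end{align*}
We have $u^0=u$ and $v^0=v$. As $m\to-\infty$ we have $\langle v^m,\G u^m\rangle\to0$, because $\|v^m\|_1\le\|v\|_1$. The dyadic maximal inequality gives $\sum_m2^m(|E_m|+|E'_m|)\le C_p$, and summation finishes the proof.
\end{proof}

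The second result makes the output bounded. It combines duality with a weak type estimate, an idea due to Bourgain \cite{Bo}.

\begin{proposition}\label{pr:trunc}
Suppose that $H\le M:=M_2$, and that a periodic $u$ satisfies $\|u\|_\infty\le1$ and $\av\|\G u\|\ge c_1M$, where $c_1>0$. Then some $u'$ of the same period satisfies
$$
\|u'\|_\infty\le1,\qquad\|\G u'\|_\infty\le M,\qquad\av\|\G u'\|\ge c_2M,
$$
where $c_2>0$ depends only on $c_1$.
\end{proposition}
\begin{proof}
The adjoint $\G^*$ has norm $M$ on $\ell^2(\mathbb{Z};X^*)$. For finitely supported $w$ it satisfies the Calder\'on--Zygmund estimate (see \cite{BCP})
$$
\#\{k:\|(\G^*w)_k\|>\lambda\}\le CM\|w\|_1/\lambda .
$$
Indeed, obtain $w'$ by averaging $w$ over the maximal dyadic intervals where the mean of $\|w_k\|$ exceeds $\lambda/M$. Their total length is at most $M\|w\|_1/\lambda$, and $\|\G^*w'\|_2^2\le2M\lambda\|w\|_1$. Off the tripled intervals, $\G^*(w-w')$ has $\ell^1$ norm at most $2H\|w\|_1$. Chebyshev's inequality gives the estimate. By truncating to many periods, we see that this estimate and the $\ell^2$ bound also hold for periodic sequences, with means in place of sums.

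From now on all sequences have the period of $u$, and pairings are means. Choose $v$ with $\|v\|_\infty\le1$ and $\langle v,\G u\rangle\ge c_1M$. Let $\delta M$ be the supremum of $\langle v,\G u'\rangle$ under the constraints $\|u'\|_\infty\le1$ and $\|\G u'\|_\infty\le M$. The Hahn--Banach theorem, applied to the space of pairs $(u',\G u'/M)$, gives
$$
\G^*v=Mw_1+\G^*w_2,\qquad\av\|w_1\|+\av\|w_2\|\le\delta.
$$
So the proportion of indices where $\|\G^*v\|>c_1M/2$ is at most $C\delta/c_1$. By the Cauchy--Schwarz inequality,
$$
c_1M\le\av\|\G^*v\|\le c_1M/2+M(C\delta/c_1)^{1/2}.
$$
Hence $\delta\ge c_1^3/(4C)$, and the statement follows.
\end{proof}

\section{The forcing threshold of the inexact Newton-like method}\label{sec:main}
Let $x_*$ be a zero of $F$. The \emph{forcing threshold} $\theta_*$ is the supremum of the $\theta\ge0$ with the following property: every sequence satisfying \eqref{eq:method}, with $x_0$ in some fixed ball around $x_*$, stays in $\Omega$ and converges to $x_*$. Since $\theta=1$ permits $S_k=0$, we have $\theta_*\le1$.

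\begin{theorem}\label{th:main}
For each $1<p<\infty$ there is a constant $C_p$ with the following property. Let $X\ne\{0\}$ be a real Banach space, $\Omega\subseteq X$ an open set and $F:\Omega\to X$ continuously differentiable, with $F(x_*)=0$ and $F'(x_*)$ invertible. Let $B(x)$ and $P(x)$ be invertible bounded operators, continuous in norm at $x_*$. Define
$$
Q=P(x_*)F'(x_*),\qquad W=Q\,B(x_*)^{-1}P(x_*)^{-1},\qquad T=I-W,
$$
and suppose that $T$ has spectral radius less than one. Let $M_p$ be the least constant such that
\begin{equation}\label{eq:MR}
\sum_{k\ge1}\Big\|\sum_{j=0}^{k-1}T^{k-1-j}(I-T)u_j\Big\|^p\le M_p^p\sum_{k\ge0}\|u_k\|^p
\end{equation}
for all sequences $(u_k)$ in $X$. Then:
\begin{itemize}
\item[{\bf i)}] If $\theta M_p<1$, every sequence satisfying \eqref{eq:method} with $x_0$ near $x_*$ is well defined and converges R-linearly to $x_*$.
\item[{\bf ii)}] If $0<\theta\le1$ and $M_p>C_p\theta^{-3}\log(2/\theta)$, every neighborhood of $x_*$ contains a periodic sequence that satisfies \eqref{eq:method} and avoids $x_*$.
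\end{itemize}
Consequently,
\begin{equation}\label{eq:two}
\frac1{\theta_*}\le M_p\le\frac{C_p}{\theta_*^{3}}\log\frac2{\theta_*}.
\end{equation}
In particular, a family of such problems, in arbitrary spaces, has $\inf\theta_*>0$ if and only if $\sup M_p<\infty$.
\end{theorem}

\begin{remark}
If $B(x_*)=F'(x_*)$, then $T=0$ and $M_p=1$, and we recover the threshold $\theta_*=1$ of \cite{DES}. In general $W=QB(x_*)^{-1}F'(x_*)Q^{-1}$. So, if \eqref{eq:old} holds at $x_*$, the triangle inequality gives $M_p\le\cond(Q)\,\omega_1/(1-\omega_2)$ and hence $\theta M_p<1$.
\end{remark}

For the proof, put $V=W^{-1}$ and $g_k=T^{k-1}W$ for $k\ge1$. Then $M_p$ in \eqref{eq:MR} is the norm of the operator $\G$ of Section~\ref{sec:aux}. The \emph{residual} of a sequence $y$ is
$$
(\R y)_k=y_k+V(y_{k+1}-y_k),\qquad\text{so that}\qquad y_{k+1}=Ty_k+W(\R y)_k.
$$
On bounded sequences $\R$ and $\G$ are inverse to each other, and both fix the constants. A \emph{$\theta$-cycle} is a periodic sequence with $\|(\R y)_k\|<\theta\|y_k\|$ for all $k$.

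\emph{In Sections~\ref{sec:op} and~\ref{sec:rel} we assume that $0<\theta\le1$ and that there is no $\theta$-cycle.}

\subsection{The iteration operator}\label{sec:op}
Here we bound the resolvent of $V$ and the kernel $g$. The spectrum of $V$ lies in the half-plane $\re\mu>1/2$. We first observe that there are no $\mu$ and $v$ such that
\begin{equation}\label{eq:ellipse}
\re\mu=1/2\qquad\text{and}\qquad\|(v-Vv/\mu)_\phi\|<\theta\|v_\phi\|\quad\text{for all }\phi.
\end{equation}
Indeed, $z=1-1/\mu$ has modulus one, and $y_k=\re(z^kv)$ has residual $\re(z^k(v-Vv/\mu))$. By compactness, \eqref{eq:ellipse} persists when $\mu$ moves slightly along its line. We could therefore make $z$ a root of unity and obtain a $\theta$-cycle.

\begin{lemma}\label{le:real}
For every real $\mu\le1/2$ we have $\|\mu(\mu-V)^{-1}\|\le1/\theta$.
\end{lemma}
\begin{proof}
Fix unit vectors $a\in X$ and $a^*\in X^*$. The function $\gamma(\mu)=\langle a^*,\mu(\mu-V)^{-1}a\rangle$ is holomorphic near the compact set $\{\re\mu\le1/2\}\cup\{\infty\}$, with $\gamma(0)=0$ and $|\gamma(\infty)|\le1$. Let $t$ be a real value of $\gamma$ on this set with the largest modulus. It suffices to show that $|t|\le1/\theta$.

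Otherwise, the open mapping theorem gives $t=\gamma(\mu)$ with $\re\mu=1/2$. Put $v=\mu(\mu-V)^{-1}a$. Then $v-Vv/\mu=a$ and $\langle a^*,v_\phi\rangle=t\cos\phi$, so
$$
\|(v-Vv/\mu)_\phi\|=|\cos\phi|\le\|v_\phi\|/|t|.
$$
If no $v_\phi$ vanishes, this gives \eqref{eq:ellipse}. If $v_\phi=0$, then $\cos\phi=0$, so $v$ is real. In that case $Vv/\mu=v-a$ forces $\mu=1/2$, and $(-1)^kv$ is a $\theta$-cycle. Both cases are impossible.
\end{proof}

\begin{lemma}\label{le:sector}
Let $c=1/200$. If $\mu=\frac12+\delta+i\tau$ with $0\le\delta\le c\theta(1+|\tau|)$, then $\mu-V$ is invertible and $\|\mu(\mu-V)^{-1}\|\le1/(c\theta^2)$.
\end{lemma}
\begin{proof}
The set of these $\mu$ is connected and meets the resolvent set, and boundary points of the spectrum are approximate eigenvalues. So it suffices to derive a contradiction from $\|v\|=1$ and $\|(V-\mu)v\|\le\epsilon|\mu|$, where $\epsilon=c\theta^2$.

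Multiply $v$ by a unimodular number so that $v=v_1+iv_2$ with $\|v_2\|=\eta:=\min_\phi\|v_\phi\|$. Then $\max\{\eta,1-\eta\}\le\|v_1\|\le1$. With $s=\frac12+\delta$ we have
$$
Vv_1=sv_1-\tau v_2+e_1,\qquad Vv_2=\tau v_1+sv_2+e_2,
$$
and, for real $\alpha,\beta$ with $\alpha^2+\beta^2=1$,
$$
\|\alpha v_1+\beta v_2\|\ge\eta,\qquad\|\alpha e_1+\beta e_2\|\le\epsilon|\mu|\le2\epsilon(1+|\tau|).
$$

We claim that $\eta\ge\theta/16$ and $\delta<|\tau|$. If $|\tau|\le1$, Lemma~\ref{le:real} gives
$$
\theta/4\le\|(V-\tfrac12)v_1\|\le\delta+|\tau|\eta+4\epsilon.
$$
So $|\tau|\eta\ge\theta/8$, which implies the claim. If $|\tau|>1$, then $\delta<s\le|\tau|$. Take $\lambda=2\operatorname{sgn}\tau$ and $\mu_0=s-2|\tau|\le-|\tau|$. Then
$$
(V-\mu_0)(v_1-\lambda v_2)=-5\tau v_2+e_1-\lambda e_2 .
$$
Since $|\mu|\le\sqrt2|\tau|$, Lemma~\ref{le:real} gives $\theta(1-3\eta)\le5\eta+4\epsilon$, and the claim follows again.

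Give the plane spanned by $v_1,v_2$ the Euclidean norm $|\cdot|$ for which this basis is orthonormal. Define a map $V'$ of the plane by
$$
V'v_1=sv_1-\tau v_2,\qquad V'v_2=\tau v_1+(1-s)v_2 .
$$
For $h$ in the plane,
$$
|V'h|\ge\Big(\sqrt{\tfrac14+\tau^2}-\delta\Big)|h|\ge\tfrac13(1+|\tau|)|h|,\qquad
\|(V'-V)h\|\le(2\delta\eta+\epsilon|\mu|)|h|.
$$
As $|y|\le\|y\|/\eta$, every $y\ne0$ in the plane satisfies
$$
\|(V'-V)V'^{-1}y\|\le3(2c\theta+2\epsilon/\eta)\|y\|\le102\,c\theta\|y\|<\theta\|y\|.
$$
The map $V'$ has the nonreal eigenvalue $\mu'=\frac12+i\sqrt{\tau^2-\delta^2}$. For a corresponding eigenvector $v'$, no $v'_\phi$ vanishes, and $v'-Vv'/\mu'=(V'-V)V'^{-1}v'$. Thus $\mu'$ and $v'$ satisfy \eqref{eq:ellipse}, a contradiction.
\end{proof}

\begin{corollary}\label{co:kernel}
Let $L=\|V\|$. For $k\ge1$,
$$
\|g_k\|\le\frac{C}{\theta^3k},\qquad\|g_{k+1}-g_k\|\le\frac{C}{\theta^4k^2},\qquad\|g_k\|\le\frac{CL}{\theta^4k^2}.
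$$
\end{corollary}
\begin{proof}
For $m=1,2$ and $j\ge0$, the operator $T^jW^m$ is the function $(1-1/\mu)^j\mu^{-m}$ of $V$. Apply Cauchy's formula on the curve $\mu=\frac12+c\theta t+i\tau$, where $t=1+|\tau|$. By Lemma~\ref{le:sector} the spectrum lies to its right, and the integrand is $O(|\mu|^{-2})$ at infinity. On the curve, $t/3\le|\mu|\le2t$ and $|1-1/\mu|^2=1-2c\theta t/|\mu|^2$. Hence
$$
\|T^jW^m\|\le C\theta^{-2}\int_1^\infty e^{-c\theta j/(4t)}\,t^{-m-1}\,dt\le C\theta^{-2}\big(\theta(j+1)\big)^{-m}.
$$
It remains to note that $g_k-g_{k+1}=T^{k-1}W^2$ and $g_k=VT^{k-1}W^2$.
\end{proof}

\subsection{Relationship of cycles with maximal regularity}\label{sec:rel}
The next lemma is the main step. It passes from the condition at each iteration to an estimate in the mean.

\begin{lemma}\label{le:key}
If $u$ has period $N\le2^{-10}\theta^3L$, then $\av\|\G u\|\le2^{12}\theta^{-3}\|u\|_\infty$.
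\end{lemma}
\begin{proof}
We first choose a slow direction. Take a unit vector $a_0$ with $\|Va_0\|\ge L/2$, and put $t=\theta L/8$ and $a=V(t+V)^{-1}a_0$. Then $a=a_0-t(t+V)^{-1}a_0$ and $Va=Va_0-ta$. By Lemma~\ref{le:real},
\begin{equation}\label{eq:slow}
\|a\|\le2/\theta,\qquad\|Wa\|\le8/(\theta^2L),\qquad\|Va\|\ge L/4 .
\end{equation}

Suppose that the lemma fails. Subtract from $u$ its mean and rescale. Since $\G$ fixes the constants, we obtain $u$ and $z=\G u$, of period $N$ and mean zero, with
$$
\av\|z\|=1,\qquad\|u\|_\infty\le2^{-10}\theta^3 .
$$
Because $V(z_{k+1}-z_k)=u_k-z_k$, the sequence $Vz$ has variation at most $2N$ over a period. It has mean zero, so $\|Vz_k\|\le2N$.

Let $E=\{k:\|z_k\|\ge1/2\}$. The mean of $\|z\|1_E$ is at least $1/2$. Dividing by it, we get a sequence $\varphi$ that vanishes off $E$, with $\av\varphi=1$ and $0\le\varphi_k\le2\|z_k\|$. Define $\psi$ by $\psi_0=0$ and $\psi_{k+1}-\psi_k=\varphi_k-1$. It has period $N$, and $|\psi_k|\le N$. With $b=\theta^2/32$, put
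$$
y_k=z_k+b(a+\psi_kWa).
$$
Its residual is
\begin{equation}\label{eq:res}
(\R y)_k=u_k+b\psi_kWa+b\varphi_ka .
\end{equation}

We bound $y_k$ from below in two ways. For every $k$, \eqref{eq:slow} gives
$$
L\|y_k\|\ge\|Vy_k\|\ge bL/4-2N-2bN/\theta\ge bL/4-4N\ge bL/8 .
$$
The first two terms in \eqref{eq:res} each have norm at most $\theta b/32$, hence at most $\theta\|y_k\|/4$. Next, $\|y_k-z_k\|\le3b/\theta\le1/4$. So $\|y_k\|\ge\|z_k\|/2$ on $E$, and $\varphi_k\le4\|y_k\|$ for all $k$. The third term therefore has norm at most $8b\|y_k\|/\theta=\theta\|y_k\|/4$. Thus $y$ is a $\theta$-cycle, a contradiction.
\end{proof}

\begin{corollary}\label{co:MR}
For $1<p<\infty$ we have $M_p\le C_p\theta^{-3}\log(2/\theta)$.
\end{corollary}
\begin{proof}
Let $N_0=\lfloor2^{-11}\theta^3L\rfloor$. For $N,R\ge1$,
$$
\sum_{k\ge N}\min\{1/k,\ RN/k^2\}\le C\log(2R).
$$
With $R=1/\theta$, the first two bounds of Corollary~\ref{co:kernel} give $H\le C\theta^{-3}\log(2/\theta)$. Since $L\le2^{11}\theta^{-3}(N_0+1)$, the first and third, with $R=\theta^{-4}$ and $N=N_0+1$, give the same bound for $\sum_{k>N_0}\|g_k\|$. Now apply Lemma~\ref{le:key} and Proposition~\ref{pr:test}.
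\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\begin{proof}
Write $y_k=Q(x_k-x_*)$. Since $VQ=P(x_*)B(x_*)$,
\begin{equation}\label{eq:lin}
(\R y)_k=P(x_*)\big[F'(x_*)(x_k-x_*)+B(x_*)(x_{k+1}-x_k)\big].
\end{equation}

For item {\bf i}, take $\theta<\theta'<1/M_p$. In a step of \eqref{eq:method} near $x_*$, both $r_k$ and $S_k$ are $O(\|y_k\|)$. Hence
$$
(\R y)_k=P(x_k)r_k+o(\|y_k\|),\qquad P(x_k)F(x_k)=y_k+o(\|y_k\|).
$$
So there is a ball $\|x-x_*\|<t$ in $\Omega$ such that $\|(\R y)_k\|\le\theta'\|y_k\|$ whenever $x_k$ lies in it. Suppose that $x_0,\dots,x_{m-1}$ do. From $y_k=T^ky_0+\sum_{0\le j<k}g_{k-j}(\R y)_j$ and \eqref{eq:MR} we get
$$
\Big(\sum_{k=0}^m\|y_k\|^p\Big)^{1/p}\le D\|y_0\|,\qquad D=\frac{\big(\sum_{k\ge0}\|T^k\|^p\big)^{1/p}}{1-\theta'M_p}.
$$
By induction, the sequence stays in the ball if $\|x_0-x_*\|<\sigma:=t/(D\cond Q)$. The same estimate applies from each index $k$. Thus $s_k=\sum_{j\ge k}\|y_j\|^p$ satisfies $s_k\le D^p(s_k-s_{k+1})$, and $\|y_k\|\le D(1-D^{-p})^{k/p}\|y_0\|$.

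For item {\bf ii}, Corollary~\ref{co:MR} shows that a $\theta$-cycle $y$ exists. For small $t>0$ put
$$
x_k=x_*+tQ^{-1}y_k,\qquad r_k=F(x_k)+B(x_k)(x_{k+1}-x_k).
$$
As $t\to0$ we have $P(x_k)r_k/t\to(\R y)_k$ and $P(x_k)F(x_k)/t\to y_k\ne0$. Only finitely many strict inequalities are involved, so \eqref{eq:method} holds for all small $t$.

Item {\bf i} gives the left side of \eqref{eq:two}. Item {\bf ii}, with $\theta$ increasing to $\theta_*$, gives the right side.
\end{proof}

\begin{remark}
The radius $\sigma$ is explicit when $B$ and $P$ are constant and $F$ satisfies the majorant condition of \cite{FG}, with majorant $f$, on a ball of radius $\kappa$. Integrating that condition gives $\|F'(x_*)^{-1}F(x_*+e)-e\|\le f(\|e\|)+\|e\|$. By \eqref{eq:lin}, we may then take any $0<t<\kappa$ for which
$$
\theta':=\theta+(1+\theta)\cond(Q)\big(1+f(t)/t\big)<1/M_p .
$$
\end{remark}

\section{The inexact method in continuous time}\label{sec:cont}
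For $F(x)=Ax$ and $B=P=I$, the continuous form of \eqref{eq:method} is $x'=-Ax+r$ with $\|r\|\le\theta\|Ax\|$. Now $A$ may be unbounded. Recall that $A$ has \emph{maximal regularity} if, for each $u\in L^2(0,1;X)$, the mild solution of $x'+Ax=u$, $x(0)=0$, lies in $L^2(0,1;D(A))$. In that case $\|Ax\|_{L^2}\le M\|u\|_{L^2}$ for some $M$. We norm $D(A)$ by $\|A\cdot\|$ and write
$$
\mathcal{E}=C^1([0,1];X)\cap C([0,1];D(A)).
$$

\begin{theorem}\label{th:cont}
Let $-A$ generate an exponentially stable $C_0$-semigroup on a real or complex Banach space $X$. The following statements are equivalent:
\begin{itemize}
\item[{\bf i)}] $A$ has maximal regularity.
\item[{\bf ii)}] For some $\theta>0$, the only $x\in\mathcal{E}$ with $x(0)=0$ and $\|x'(t)+Ax(t)\|\le\theta\|Ax(t)\|$ on $[0,1]$ is $x=0$.
\item[{\bf iii)}] For every norm-continuous $A(\cdot):[0,1]\to\mathcal{L}(D(A),X)$ with $A(0)=A$, every $x\in\mathcal{E}$ with $x(0)=0$ and $x'(t)+A(t)x(t)=0$ vanishes near $t=0$.
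\end{itemize}
If they fail, the counterexample to {\bf iii} can be chosen with $A(t)-A$ of rank at most one and with $\sup_t\|A(t)-A\|$ arbitrarily small.
\end{theorem}

The facts about analytic semigroups used below are in \cite[Sections 2.5 and 3.2]{Pa}. A complex space is regarded as a real one until the last paragraph of the proof.

\subsection{Oscillations with small residual}
\begin{lemma}\label{le:block}
Suppose that $A$ does not have maximal regularity. There is $c_A>0$ such that, for all $0<\ell\le1$ and $\epsilon>0$, some $\xi\in\mathcal{E}$ with compact support in $(0,\ell)$ satisfies
$$
\|\xi\|_\infty\le\epsilon,\qquad\|\xi'+A\xi\|_\infty\le\epsilon,\qquad\|A\xi\|_\infty\le1,\qquad\int_0^\ell\|A\xi\|\,dt\ge c_A\ell .
$$
\end{lemma}
\begin{proof}
We may ignore the support condition. Indeed, we can multiply by a smooth cutoff $0\le\chi\le1$ that equals one on $(0,\ell)$ outside a set of measure $c_A\ell/2$. This halves $c_A$, and multiplies $\epsilon$ by a factor independent of $\epsilon$.

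Suppose first that the semigroup is not analytic. Then $\omega\|(i\omega+A)^{-1}\|$ is unbounded as $\omega\to\infty$. So there are $\omega_j\to\infty$ and complex vectors $v_j$ with $\|Av_j\|=1$ and $(i\omega_j+A)v_j\to0$. In particular $v_j\to0$. Take $\xi(t)=\re(e^{i\omega_jt}v_j)$. Choose $\phi$ with $\|(Av_j)_\phi\|=1$. A norming functional for this vector shows that $\|A\xi(t)\|\ge|\cos(\omega_jt-\phi)|$. For large $j$ the four inequalities hold with $c_A=1/2$.

Suppose now that the semigroup is analytic. Then $\|A^me^{-tA}\|\le C_At^{-m}e^{-\omega t}$ for $m=0,1,2$ and some $\omega>0$. For $N_0\ge1$ put $h=\ell/(2N_0)$, $T=e^{-hA}$ and $g_k=T^{k-1}(I-T)$. Then $\|g_{k+1}-g_k\|\le C_A/k^2$, so
\begin{equation}\label{eq:unif}
H\le C_A,\qquad\sum_{k>N_0}\|g_k\|\le\int_{\ell/2}^\infty\|Ae^{-tA}\|\,dt<\infty .
\end{equation}
For a bounded sequence $u$, let $u(t)=u_k$ on $[kh,(k+1)h)$ and $\xi(t)=\int_{-\infty}^te^{-(t-s)A}u(s)\,ds$. Integration over each cell gives, with $z=\G u$,
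\begin{equation}\label{eq:sample}
A\xi(kh+s)=u_k+e^{-sA}(z_k-u_k),\qquad0\le s\le h .
\end{equation}
Hence $\|A\xi\|_{L^2}\le C_A(1+M_2)\|u\|_{L^2}$ for finitely supported $u$. As $N_0$ varies, the step functions of this kind supported in $[0,1]$ form a dense subspace of $L^2(0,1;X)$. Since $A$ is closed and does not have maximal regularity, $M=M_2$ is unbounded as a function of $N_0$.

Choose $N_0$ so that $M$ is much larger than the bounds in \eqref{eq:unif}. Propositions~\ref{pr:test} and~\ref{pr:trunc} give $u$ of period at most $2N_0$ with
$$
\|u\|_\infty\le1,\qquad\|z\|_\infty\le M,\qquad\av\|z\|\ge c_2M,
$$
where $c_2>0$ is absolute. The corresponding $\xi$ has period at most $\ell$, and $\|\xi\|_\infty\le C_A$. By \eqref{eq:sample}, $A\xi$ is continuous, $\|A\xi\|_\infty\le C_AM$, and
$$
\|z_{k+1}-u_k\|\le C_A\|A\xi(kh+s)-u_k\|.
$$
So, for large $M$, the mean of $\|A\xi\|$ over $[0,\ell]$ is at least $M/C_A$. Mollifying in time makes $\xi$ smooth, preserves the upper bounds, including $\|\xi'+A\xi\|\le1$, and changes this mean arbitrarily little. Finally, divide by $C_AM$.
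\end{proof}

\subsection{Proof of Theorem \ref{th:cont}}
\begin{proof}
Assume {\bf i}. If $x(0)=0$ and $\|x'+Ax\|\le\theta\|Ax\|$ on $[0,t]$, then
$$
\|Ax\|_{L^2(0,t)}\le\theta M\|Ax\|_{L^2(0,t)}.
$$
Taking $\theta<1/M$ proves {\bf ii} and {\bf iii}.

Assume that {\bf i} fails. Fix $a\in D(A)$ with $\|a\|=1$, and $0<t_0\le1$ such that $\|e^{-tA}a-a\|\le1/2$ on $[0,t_0]$. Let $0<\eta\le1/2$. For $j\ge1$ define
$$
I_j=[2^{-j}t_0,\,2^{1-j}t_0],\qquad\theta_j=2^{-j}\eta,\qquad\beta_j=c_A\theta_{j+1}2^{-j-1}|I_{j+1}|.
$$
Take $\xi_j$ from Lemma~\ref{le:block}, with $\ell=|I_j|$ and $\epsilon=\theta_j\beta_j$, and translate it to $I_j$. Put $\xi=\sum_j2^{-j}\xi_j$. Both $A\xi$ and $\xi'$ tend to zero as $t\to0$, so $\xi\in\mathcal{E}$. Let $\varphi=\theta_j\|A\xi\|$ on $I_j$ and $\varphi=0$ elsewhere. This function is continuous. Define
$$
\beta(t)=\int_0^t\varphi(s)\,ds,\qquad w(t)=\int_0^t\varphi(s)e^{-(t-s)A}a\,ds,\qquad x=w+\xi .
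$$
Then $x\in\mathcal{E}$, $x(0)=0$, and $r:=x'+Ax=\varphi a+\xi'+A\xi$.

Let $t\in I_j$. Integration over $I_{j+1}$ gives $\beta\ge\beta_j$, and so
$$
\|x\|\ge\beta/2-\theta_j\beta_j\ge\beta/4>0.
$$
Thus $\beta\le4\|A^{-1}\|\|Ax\|$. Also $\|A\xi\|\le\|Ax\|+C_A\|Aa\|\beta$. It follows that
$$
\|r\|\le\theta_j(\|A\xi\|+\beta)\le K\theta_j\|Ax\|\qquad\text{on }I_j,
$$
where $K$ depends only on $A$ and $a$. Moreover $r=0$ at $t=0$ and on a neighborhood of $[t_0,1]$. Since $\eta$ is arbitrary, {\bf ii} fails.

On $(0,t_0]$ the function $Ax$ is continuous and nonzero. Norming functionals and a partition of unity give a continuous $\lambda(t)\in X^*$, complex linear if $X$ is complex, with $\langle\lambda,Ax\rangle=1$ and $\|\lambda\|\le2/\|Ax\|$. Put
$$
A(t)\zeta=A\zeta-\langle\lambda(t),A\zeta\rangle\,r(t),\qquad0<t\le t_0,
$$
and $A(t)=A$ otherwise. Then $\|A(t)-A\|\le2K\theta_j$ on $I_j$, so $A(\cdot)$ is norm-continuous. Since $x'+A(t)x=0$, statement {\bf iii} fails in the asserted way.
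\end{proof}

\section{Special cases}\label{sec:special}
We apply the theorems to the $p$-norms, to the maximum norm and to spaces with an unconditional basis. In the setting of Theorem~\ref{th:main}, write
$$
G(z)=W(z-T)^{-1}=I-(z-1)(z-T)^{-1},\qquad\Gamma=\max_{|z|=1}\|G(z)\|.
$$
Here $\mathbb{C}^n$ carries the usual complex version of the norm under consideration.

\subsection{Forcing threshold for the $p$-norms}
In the Euclidean norm, Plancherel's theorem gives $M_2=\Gamma$. For other $p$ the criterion is a square function estimate.

\begin{corollary}
Fix $1<p<\infty$, and consider a sequence of problems as in Theorem~\ref{th:main}, on spaces $\mathbb{R}^n$ with the $p$-norm. Then $\inf\theta_*>0$ if and only if there is $K$ such that every problem satisfies
$$
\Big\|\Big(\sum_j|G(z_j)v_j|^2\Big)^{1/2}\Big\|\le K\Big\|\Big(\sum_j|v_j|^2\Big)^{1/2}\Big\|
$$
for all finite families $|z_j|=1$, $v_j\in\mathbb{C}^n$. Moduli and powers are taken componentwise.
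\end{corollary}
\begin{proof}
By Theorem~\ref{th:main}, the first condition means that $\sup M_p<\infty$. Either condition bounds $\Gamma$; for the first, test \eqref{eq:MR} on long pieces of $\re(z^kv)$. By the maximum principle, the direct sum of the operators $T$ is then a bounded operator on $\ell_p$ that satisfies Ritt's condition $\sup_{|z|>1}\|(z-1)(z-T)^{-1}\|<\infty$. Equivalently, $T^k$ and $kT^k(I-T)$ are bounded \cite{NZ}.

For such an operator on a UMD space, Blunck \cite{Bl} proved that maximal $\ell^p$-regularity is equivalent to R-boundedness of $\{(z-1)(z-T)^{-1}:|z|=1,\ z\ne1\}$. On $\ell_p$, R-boundedness is the square function estimate. By Fubini's theorem, both constants of the direct sum are the suprema of those of the summands.
\end{proof}

\subsection{Forcing threshold for the maximum norm}\label{sec:max}
In the next two examples $F(x)=Wx$ and $B=P=I$. The first shows that $\Gamma$ cannot replace $M_p$ in Theorem~\ref{th:main}.

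\begin{example}
Let $W=\frac14\operatorname{tridiag}(-1,2,-1)$, of order $n\ge4$. In the Euclidean norm $\Gamma=1$, so $\theta_*=1$. We show that in the maximum norm $\Gamma$ is bounded, while $\theta_*$ has order $1/\log n$.

On $\mathbb{Z}$ the kernel of $g_k$ is, up to sign and translation, one quarter of the convolution square of the first difference of the binomial law $\operatorname{Bin}(k-1,\frac12)$. That difference has $\ell^1$ norm at most $2/\sqrt k$. Restricting to odd sequences of period $2n+2$ gives $\|g_k\|\le1/k$. Together with $\|T\|\le1$, this bounds $\Gamma$ by \cite{NZ}. The eigenvalues of $T$ also give $\|g_k\|\le\sqrt n\,e^{-(k-1)/(Cn^2)}$. Hence $1/\theta_*\le\sum_k\|g_k\|\le C\log n$.

For the converse let $N=\lfloor\sqrt n/2\rfloor$, and choose $N$ disjoint blocks of $2N+1$ consecutive coordinates. Assign the block numbered $t\bmod N$ to the steps $t,\dots,t+N-1$, for each $t\ge0$. At its center $i$,
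$$
x_{t+N}=T^Nx_t+\sum_{k=1}^NT^{k-1}r_{t+N-k}\quad\text{gives}\quad
y_{t+N}(i)=(T^Ny_t)(i)+\sum_{k=1}^N(g_kr_{t+N-k})(i).
$$
Row $i$ of $g_k$ is supported in the block. Its absolute sum is at least the maximum of its symbol, $\max_{0\le\lambda\le1}\lambda(1-\lambda)^{k-1}\ge1/(ek)$. Choose the entries of the residuals in the block to be $\pm1$, so that all terms have the same sign, and set unassigned entries to zero. Then $\|r_k\|\le1$ and $\|y_k\|\ge e^{-1}\log(N+1)$ for all $k\ge N$. Starting at step $N$ and rescaling, we get $\theta_*\le e/\log(N+1)$.
\end{example}

The second example shows that a power greater than one is needed in \eqref{eq:two}.

\begin{example}\label{ex:power}
On $\mathbb{R}^{n+1}$ let $Te_0=ne_1$, $Te_j=e_{j+1}$ for $1\le j<n$, and $Te_n=0$. Then $T^{n+1}=0$, and the rows of $\sum_k|g_k|$ have sums at most $4n$. For $k>n$ it follows that
$$
\|y_k\|\le4n\theta\max_{k-n-1\le j<k}\|y_j\|,
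$$
so $\theta_*\ge1/(4n)$. On the other hand, $\|g_ke_0\|\ge n$ for $1\le k\le n$, so $M_p\ge n^{1+1/p}$.
\end{example}

\subsection{Uniqueness in spaces with an unconditional basis}
The classical theory of Sobolevskii and Tanabe assumes that $t\mapsto A(t)$ is H\"older continuous (see \cite[Section 5.6]{Pa}). Theorem~\ref{th:cont} identifies the spaces of this class in which mere continuity suffices for uniqueness.

\begin{corollary}
Let $X$ be an infinite-dimensional complex Banach space with an unconditional basis. Consider the families $A(t)$, $0\le t\le1$, that have a common dense domain $D$, are norm-continuous in $\mathcal{L}(D,X)$, and are such that each $-A(t)$ generates an analytic semigroup. The problem $x'+A(t)x=0$, $x(0)=0$, has only the zero solution in $\mathcal{E}$ for every such family if and only if $X$ is isomorphic to $\ell_2$.
\end{corollary}
\begin{proof}
If $X$ is not isomorphic to $\ell_2$, Kalton and Lancien \cite{KL} give a generator $-A$ of a bounded analytic semigroup such that $A$ does not have maximal regularity. Apply Theorem~\ref{th:cont} to $A+I$. If the perturbation is small enough, each $-A(t)$ generates an analytic semigroup.

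If $X$ is isomorphic to $\ell_2$, each $A(t)$ has maximal regularity by de Simon's theorem \cite{dS}. Let $[0,t_1]$ be the largest interval on which $x$ vanishes. If $t_1<1$, apply item {\bf iii} at $t_1$ to $e^{-\lambda t}x$ and $A(t)+\lambda I$, with $\lambda$ large. This gives a contradiction.
\end{proof}

In particular, uniqueness can fail in $L^p(0,1)$ for every $1<p<\infty$ with $p\ne2$.

\section{Final remarks}\label{sec:final}
Theorem~\ref{th:main} decides when a forcing term can be chosen independently of the dimension or of a mesh size. It determines the value of $\theta_*$ only up to a power. By Example~\ref{ex:power}, the infimum of the possible exponents on the right of \eqref{eq:two} lies between $1+1/p$ and $3$, and we do not know its value.

The threshold is a worst case over all residuals permitted by \eqref{eq:method}, so a particular linear solver may tolerate more. Also, $B$ and $P$ are assumed continuous at the solution, whereas \cite{Mo} and \cite{FG} allow sequences of preconditioners without a limit. We have not obtained a necessary and sufficient condition for that case.

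\end{document}
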